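# Sharp complexity $\varepsilon^{-13/7}$ for safeguarded three-term conjugate gradient methods with accurate line searches and averaged output

Claude

*Autonomous unpublished manuscript*

**Abstract** In the three-term conjugate gradient methods of M. Li (Optim. Lett., 2018), a denominator is kept above $\tau\|d_{k-1}\|$ to secure global convergence. We show that this safeguard also accelerates the methods, and we determine by how much. Let the objective be bounded below, possibly nonconvex, with Lipschitz gradient and Hessian. Suppose that $\tau=\varepsilon/4$ and that the line search has relative accuracy $\varepsilon$ and satisfies a weakened Armijo condition. For small $\varepsilon$, the unchanged recurrence then yields an $\varepsilon$-stationary iterate or average of iterates within $O(\varepsilon^{-13/7})$ iterations, in any dimension. The exponent is sharp. For every $\tau\ge0$ there is a function, in a dimension depending on $\varepsilon$, on which the methods with exact line search need $\Omega(\varepsilon^{-13/7})$ iterations before the convex hull of the iterates contains an $\varepsilon$-stationary point. If the safeguard is removed, or if $\tau/\varepsilon$ is large, the lower bound rises to $\Omega(\varepsilon^{-2})$.

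**Keywords** Nonlinear conjugate gradient method · Three-term method · Nonconvex optimization · Worst-case complexity · Lower bound

## 1 Introduction

We study the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is smooth, possibly nonconvex, and has gradient $g$. A point $x$ is *$\varepsilon$-stationary* if $\|g(x)\|\le\varepsilon$ in the Euclidean norm. Nonlinear conjugate gradient (CG) methods seek such a point through the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0, \tag{1.2}$$

where $g_k=g(x_k)$ and $\alpha_k>0$ comes from a line search. Put $y_{k-1}=g_k-g_{k-1}$. The Polak–Ribière–Polyak (PRP) [15,16], Hestenes–Stiefel (HS) [10] and Liu–Storey (LS) [14] methods take $d_k=-g_k+(g_k^Ty_{k-1}/\bar z_k)d_{k-1}$ with, respectively,

$$\bar z_k=\|g_{k-1}\|^2,\qquad \bar z_k=d_{k-1}^Ty_{k-1},\qquad \bar z_k=-g_{k-1}^Td_{k-1}. \tag{1.3}$$

Powell [17] showed that these methods can fail on nonconvex functions, even with exact line searches. Convergent modifications include those of Gilbert and Nocedal [7], Hager and Zhang [8] and Dai and Kou [5]. Starting from the memoryless BFGS direction [19], Li [13] obtained a three-term family with sufficient descent. To prove global convergence, Li replaced the denominator $\bar z_k$ by $\max\{\tau\|d_{k-1}\|,\bar z_k\}$.

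Such theorems do not show that a CG method is faster than steepest descent, which is the reason for using one. Steepest descent finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations. The closest earlier result on nonlinear CG, due to Chan-Renous-Legoubin and Royer [2], attains this same order by means of a restart condition. For strongly convex functions, Das Gupta et al. [6] gave examples on which PRP does no better than steepest descent. Karimi and Vavasis [11] obtained acceleration on convex functions by switching to Nesterov's method when CG stalls.

If the Hessian is also Lipschitz continuous, algorithms built for the purpose do better. Carmon et al. [1] reached $O(\varepsilon^{-7/4}\log(1/\varepsilon))$, and H. Li and Lin [12] removed the logarithm. The exponent $7/4$ has also been obtained for Newton–CG methods [18], restart-free momentum methods [20] and gradient descent with special steplengths [9]. Zhou [22] proved it optimal for deterministic first-order methods. We know of no published dimension-free bound of order below $\varepsilon^{-2}$ on this class for a nonlinear CG recurrence.

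In this paper we find the exact worst-case order of Li's methods with accurate line searches, for functions that are bounded below and have Lipschitz gradient and Hessian. The recurrence is not changed. We only test certain averages of the iterates for stationarity.

- Let $\tau=\varepsilon/4$, and let the line search satisfy (2.5)–(2.6) below with $\sigma\le\varepsilon$. For small $\varepsilon$, the methods need $O(\varepsilon^{-13/7})$ iterations (Theorem 1). They use no Lipschitz constant and require no restart.
- With exact line search, no value of $\tau$ and no way of averaging gives a smaller exponent uniformly in the dimension (Theorem 2).
- With exact line search and $\tau=0$, the methods are the classical ones, and they need $\Omega(\varepsilon^{-2})$ iterations in the worst case. The same holds when $\tau/\varepsilon$ is large (Theorem 2).

Thus the safeguard is responsible for a polynomial gain over steepest descent, although the gain falls short of the optimal exponent $7/4$. In the experiments of [13], both $\tau$ and the stopping tolerance (in the maximum norm) are $10^{-6}$. Our bounds count iterations, that is, line searches. We make no claim for Wolfe searches of fixed accuracy.

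Some ingredients have precedents. Passing from a small average of gradients to a small gradient at the average point is standard [4,12]. Reading a CG direction as an average of gradients goes back at least to Wolfe [21], and the safeguard resembles the clipped momentum of Cutkosky et al. [4]. Quadratics with prescribed CG residual norms appear in [10]. The main new point is a sign property. The safeguard destroys conjugacy, but on a quadratic it can only make $g_{k+1}^Tg_k$ negative, and this increases the next CG parameter.

Section 2 states the algorithm and the assumptions. Section 3 proves the upper bound. Section 4 constructs slow trajectories, and Section 5 derives the lower bounds from them.

## 2 The algorithm

For $k\ge1$, the directions of [13] are

$$d_k=-g_k+\beta_kd_{k-1}+t_ke_ky_{k-1},\qquad \beta_k=\frac{g_k^Ty_{k-1}-e_k\|y_{k-1}\|^2}{z_k}, \tag{2.1}$$

$$e_k=\frac{g_k^Td_{k-1}}{z_k},\qquad z_k=\max\{\tau\|d_{k-1}\|,\bar z_k\},\qquad 0\le t_k\le\bar t<1. \tag{2.2}$$

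The choices (1.3) give the TPRP, THS and TLS methods. The truncated versions TPRP+, THS+ and TLS+ use $d_k=-g_k$ whenever $\beta_k\le0$. Our results hold for all six methods and all admissible $t_k$. We write

$$G_k=\|g_k\|^2,\qquad u_k=\frac{d_k}{\|d_k\|},\qquad p_k=-g_k^Td_k,\qquad h_k=-g_k^Tu_k,$$

$$\ell_k=\|x_{k+1}-x_k\|,\qquad D_k=f(x_k)-f(x_{k+1}).$$

Note that $\alpha_kp_k=h_k\ell_k$. The first lemma refines the descent estimate of [13] into a bound on the slope $h_k$.

**Lemma 1** *Let $\tau>0$ and $c_0=(1-\bar t)/4$. For any line search and any $k\ge1$ with $g_k\ne0$,*

$$p_k\ge c_0G_k,\qquad h_k\ge\frac{c_0\|g_k\|}{1+\|y_{k-1}\|/\tau}. \tag{2.3}$$

*Proof* This is clear if $d_k=-g_k$. Otherwise (2.1) gives

$$p_k=G_k-(1+t_k)e_kg_k^Ty_{k-1}+e_k^2\|y_{k-1}\|^2. \tag{2.4}$$

With $a=\|g_k\|$ and $b=|e_k|\|y_{k-1}\|$, we get $p_k\ge(a+b)^2-(3+\bar t)ab\ge c_0(a+b)^2$. Since $z_k\ge\tau\|d_{k-1}\|$, we also have $\|d_k\|\le(a+b)(1+\|y_{k-1}\|/\tau)$. Both claims follow. □

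**Assumption A** The function $f$ is twice continuously differentiable, and there are $L,M,\Delta>0$ such that, for all $x,x'\in\mathbb R^n$,

$$\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\le M\|x-x'\|,\qquad f(x_0)-\inf f\le\Delta .$$

For some $\delta\in(0,1)$ and $\sigma\in[0,1)$, we require the steplengths to satisfy

$$D_k\ge\delta h_k\min\{\ell_k,\sqrt{h_k/M}\}, \tag{2.5}$$

$$|g_{k+1}^Tu_k|\le\sigma h_k. \tag{2.6}$$

Condition (2.5) is weaker than the Armijo condition $D_k\ge\delta h_k\ell_k$, and (2.6) is the strong Wolfe curvature condition. By the *exact line search* we always mean Curry's rule [3]: $\ell_k$ is the first positive stationary point of $\varphi(a)=f(x_k+au_k)$. The next lemma shows that (2.5) can be enforced without knowing $M$.

**Lemma 2** *Let Assumption A hold.*

(i) *The exact line search satisfies (2.5)–(2.6) with $\delta=1/3$ and $\sigma=0$.*

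(ii) *Let $a_0>0$ satisfy $\varphi(a_0)\le\varphi(0)-\delta_0h_ka_0$ with $\delta_0>0$. Put $a_i=2^ia_0$, and suppose that $\varphi'(a_i)<0$ for $0\le i<j$. Then every $\ell_k\in(0,a_j]$ with $\varphi(\ell_k)\le\min_{i\le j}\varphi(a_i)$ satisfies (2.5) with $\delta=\min\{\delta_0,1/6\}$.*

*Proof* Put $r=\sqrt{h_k/M}$. If $0<a\le r$ and $\varphi'(a)\le0$, the error bound for the trapezoidal rule gives

$$\varphi(0)-\varphi(a)\ge\frac a2\,(h_k-\varphi'(a))-\frac{Ma^3}{12}\ge\frac{h_ka}{3}.$$

For (i), take $a=\min\{\ell_k,r\}$. In (ii), the condition on $a_0$ suffices if $j=0$ or $a_0\ge r$. Otherwise take $a=a_i$, where $i<j$ is the largest index with $a_i\le r$, and note that $2a_i\ge\min\{\ell_k,r\}$. □

Part (ii) covers the usual procedure of doubling an Armijo step until a minimizer is bracketed, and then shrinking the bracket until (2.6) holds.

**Algorithm 2.1** (Li's methods with an averaged stopping test)

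*Step 0.* Choose $x_0$, $\varepsilon>0$ and $\tau>0$. Set $k=0$, $W=0$ and $X=0\in\mathbb R^n$.

*Step 1.* If $\|g_k\|\le\varepsilon$, return $x_k$. Otherwise compute $d_k$ by the chosen method.

*Step 2.* Put $w_k=\tau/\|d_k\|$, $W:=W+w_k$ and $X:=X+w_kx_k$.

*Step 3.* If $W\ge1$, put $\bar x=X/W$, return $\bar x$ if $\|g(\bar x)\|\le\varepsilon$, and otherwise reset $W$ and $X$ to zero.

*Step 4.* Compute $x_{k+1}$ by a line search, increase $k$ by one and go to Step 1.

Steps 2 and 3 do not influence $x_k$ or $d_k$. They cost one stored vector and at most one gradient per iteration. We call the set of consecutive indices entering one average $\bar x$ an *epoch*.

## 3 Complexity analysis of the methods with $\tau=\varepsilon/4$

Throughout this section Assumption A holds, $\tau=\varepsilon/4$, and the steps satisfy (2.5)–(2.6) with $\sigma\le\varepsilon$.

Replace $f$ by $(L/\tau^2)f(\tau x/L)$, keeping the numbers $t_k$, $\delta$ and $\sigma$. This maps the run of the algorithm to a run with $\tau=L=1$ and tolerance $4$. The constants $M$ and $\Delta$ become

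$$\mu=M\tau/L^2,\qquad \tilde\Delta=L\Delta/\tau^2 .$$

We work in these units, while $\varepsilon$ still denotes the original tolerance. Define $R$ by

$$\mu R^7=\theta, \tag{3.1}$$

where $\theta\in(0,1]$ is a small constant, depending only on $\delta$ and $\bar t$, to be fixed below.

Constants in $O(\cdot)$ depend only on $\delta$ and $\bar t$, and not on $\theta$. The symbol $o(1)$ refers to $\varepsilon\to0$ with $L,M,\Delta,\delta,\bar t,\theta$ fixed, uniformly in $f$, $n$ and $k$. We always assume that $\varepsilon$ is small. Since $\varepsilon$ is proportional to $R^{-7}$,

$$R\to\infty,\qquad \sigma R^{13/2}=o(1),\qquad \log\tilde\Delta=o(R).$$

A block $I=\{k_0+1,\dots,k_0+K\}$ with $k_0\ge0$ and $K\le R^2$ is called *quiet* if the algorithm has not stopped at any iteration $k\le k_0+K$ and

$$\sum_{k\in I}D_k\le R^2 .$$

We shall prove that a quiet block has only $O(R)$ elements. Fix such a block. All gradients up to its end have norm greater than $1$. By (2.5) and (3.1), for $k\in I$,

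$$h_k>(\theta/\delta^2)^{1/3}/R\quad\Longrightarrow\quad h_k\ell_k\le D_k/\delta, \tag{3.2}$$

because the hypothesis gives $\delta h_k^{3/2}\mu^{-1/2}>R^2$. By (2.6),

$$(1-\sigma)h_k\le u_k^Ty_k\le\|y_k\|\le\ell_k. \tag{3.3}$$

Together these show that $h_k=O(R)$ on $I$.

Call $k\in I$ a *drop* if $\|g_k\|<\|g_{k-1}\|/2$, and call it *short* if $\ell_k\le R^{13/4}$. If $k$ is not a drop, then (2.3) and (3.2) give

$$\|y_{k-1}\|\le3\|g_k\|,\qquad h_k\ge c_0/4,\qquad h_k\ell_k\le D_k/\delta,\qquad \ell_k=O(D_k). \tag{3.4}$$

In particular, such a $k$ is short.

**Lemma 3** *Let $k-2,k-1,k\in I$, with $k-2$ and $k-1$ short. Put $\zeta_k=z_k/\|d_{k-1}\|$. Then $|e_k|\le2\sigma$ and*

$$\zeta_k=\bigl(1+O(\sigma R(1+\|y_{k-2}\|))\bigr)\max\{1,h_{k-1}\}, \tag{3.5}$$

$$d_k=-g_k+b_ku_{k-1}+r_k,\qquad \|r_k\|\le2\sigma(1+\|y_{k-1}\|)^2. \tag{3.6}$$

*Here $b_k=g_k^Ty_{k-1}/\zeta_k$, except that $b_k=0$ and $r_k=0$ if $d_k$ is truncated. If moreover $k$ is not a drop, then*

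$$G_k\le C_1D_k \tag{3.7}$$

*for a constant $C_1$ depending only on $\delta$ and $\bar t$.*

*Proof* We have $|e_{k-1}|\le\sigma h_{k-2}=O(\sigma R)$ and $\sigma R\|y_{k-2}\|=o(1)$. Hence (2.4) gives

$$p_{k-1}=(1+O(\sigma R\|y_{k-2}\|))G_{k-1},$$

which is also true if $d_{k-1}$ is truncated. By (2.6), $d_{k-1}^Ty_{k-1}=(1+O(\sigma))p_{k-1}$. This proves (3.5) for all three denominators, and therefore $|e_k|\le\sigma h_{k-1}/\zeta_k\le2\sigma$. Since $\zeta_k\ge1$, (3.6) follows from (2.1) with

$$r_k=e_k\bigl(t_ky_{k-1}-\|y_{k-1}\|^2u_{k-1}/\zeta_k\bigr).$$

Put $A=\nabla^2f(x_k)$. Taylor's formula gives

$$\|Au_{k-1}-y_{k-1}/\ell_{k-1}\|\le\mu\ell_{k-1},\qquad \|y_k-\alpha_kAd_k\|\le\mu\ell_k^2. \tag{3.8}$$

Now suppose that $k$ is not a drop. Then $|b_k|\le3G_k$ and $\|r_k\|\le1\le\|g_k\|$. Using $b_kg_k^Ty_{k-1}=b_k^2\zeta_k$, we obtain

$$\begin{aligned}
d_k^TAd_k&=(g_k-r_k)^TA(g_k-r_k)+2b_kr_k^TAu_{k-1}+b_k(b_ku_{k-1}-2g_k)^TAu_{k-1}\\
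&\le10G_k-\frac{b_k^2}{\ell_{k-1}}\bigl(2\zeta_k-u_{k-1}^Ty_{k-1}\bigr)+O(\mu\ell_{k-1}G_k^2).
\end{aligned}$$

The middle term is nonpositive, since $u_{k-1}^Ty_{k-1}\le(1+\sigma)h_{k-1}\le2\zeta_k$. Also,

$$(1-\sigma)p_k\le d_k^Ty_k\le\alpha_kd_k^TAd_k+\mu\ell_k^2\|d_k\|.$$

Divide by $p_k$, and note that $\alpha_k/p_k=h_k\ell_k/p_k^2=O(D_k/G_k^2)$. By (3.4),

$$1-\sigma\le O(D_k/G_k)+O(\mu\ell_{k-1}D_k)+O(\mu\ell_k^2)=O(D_k/G_k)+o(1).$$

This proves (3.7). □

Next we show that the gradients soon become moderate, whatever the state at the start of the block.

**Lemma 4** *If $\theta$ is small enough, there is a constant $C_2$, depending only on $\delta$ and $\bar t$, with the following property. If $K>C_2R$, there is an index $a$ with $k_0+3\le a\le k_0+C_2R$ such that*

$$\sum_{k\in I,\ k\ge a}G_k=O(R^2), \tag{3.9}$$

$$\|y_{k-1}\|=O(R),\qquad h_k\ell_k\le D_k/\delta,\qquad \ell_k=O(RD_k)\qquad(k\in I,\ k\ge a-1). \tag{3.10}$$

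*Proof* Call a drop $j$ *high* if $\|g_{j-1}\|>R$. We first count the high drops, by splitting the drops in $I$ into maximal runs of consecutive indices.

Since $f(x_k)$ decreases and $L=1$, we have $G_k\le2\tilde\Delta$ for all $k$. A run beginning at $k_0+1$ therefore has length at most $\log_2\sqrt{2\tilde\Delta}\le R$. Every other run follows an index $i\in I$ that is not a drop, and

$$\|g_i\|\le2\|y_i\|\le2\ell_i=O(D_i).$$

The gradient norm is at least halved at each drop, so this run contains at most $\|g_i\|/R$ high drops. Summing over the runs gives $O(R)$ high drops in $I$.

Put $B=8\sqrt{C_1}+4$, and call $k\in I$ *large* if $\|g_k\|>BR$. If $k$ is large and $k+3\in I$, then one of $k+1,k+2,k+3$ is a drop. Otherwise (3.7) would give $\|g_k\|\le8\|g_{k+3}\|\le8\sqrt{C_1}R$. The first such drop is high. Hence there are $O(R)$ large indices, and the first $O(R)$ indices of $I$ include three consecutive ones, $a-2,a-1,a$, that are not large.

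Require $(\theta/\delta^2)^{1/3}<c_0/(3B)$. If neither $j-1$ nor $j$ is large, then $\|y_{j-1}\|\le2BR$ and $h_j\ge c_0/(3BR)$ by (2.3). By (3.2), the estimates (3.10) then hold at $j$, and $j$ is short.

Let $k\in I$ with $k>a$, and suppose that none of $a-2,\dots,k-1$ is large. Lemma 3 applies and gives

$$G_k\le\max\{G_{k-1}/4,\ C_1D_k\}.$$

So $k$ is not large either. Induction proves (3.10), and summing the last inequality proves (3.9). □

Put $I'=\{k\in I:k>a\}$ and $\omega=\sigma R^2$, so that $\omega R^4=o(1)$. For $k\in I'$, Lemmas 3 and 4 and (2.4) give

$$\zeta_k=(1+O(\omega))\max\{1,h_{k-1}\},\qquad \|r_k\|=O(\omega),\qquad p_k=(1+O(\omega))G_k, \tag{3.11}$$

$$\alpha_k=O(D_k/G_k),\qquad |b_k|+\|d_k\|=O(R\|g_k\|). \tag{3.12}$$

The following one-sided estimate is the sign property mentioned in the introduction.

**Lemma 5** *For $k\in I'$ with $k\ge a+2$, put $\eta_k=\max\{0,g_k^Tg_{k-1}\}$. Then*

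$$\sum_k\eta_k=O(\theta)+o(1).$$

*Proof* Let $k,k+1\in I'$. By (3.6),

$$g_{k+1}^Tg_k=-g_{k+1}^Td_k+g_{k+1}^Tr_k+b_kg_k^Tu_{k-1}+b_ku_{k-1}^Ty_k. \tag{3.13}$$

The first three terms are $O(\omega R)$, by (2.6), (3.9), (3.11) and (3.12). For the last term, (3.8) and $\ell_k=\alpha_k\|d_k\|$ give

$$b_ku_{k-1}^Ty_k\le\frac{\alpha_k}{\ell_{k-1}}\,b_ky_{k-1}^Td_k+\mu\alpha_k|b_k|\|d_k\|(\ell_{k-1}+\ell_k). \tag{3.14}$$

By (3.10) and (3.12), the second term on the right is $O(\mu R^5D_k)$. For the first, (3.6) gives

$$b_ky_{k-1}^Td_k=-b_k^2\bigl(\zeta_k-u_{k-1}^Ty_{k-1}\bigr)+b_ky_{k-1}^Tr_k.$$

By (2.6), (3.11) and (3.3),

$$\zeta_k-u_{k-1}^Ty_{k-1}\ge-O(\omega h_{k-1})\ge-O(\omega\ell_{k-1}),\qquad \|y_{k-1}\|\le\ell_{k-1}.$$

So the first term on the right of (3.14) is at most $O(\omega)\alpha_k(b_k^2+|b_k|)=O(\omega R^2D_k)$. Summing over at most $R^2$ indices, we obtain

$$\sum_k\eta_k=O(\mu R^7+\omega R^4+\omega R^3)=O(\theta)+o(1).\qquad\square$$

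**Theorem 1** *Let Assumption A hold. Run Algorithm 2.1 with any of the six methods, with $\tau=\varepsilon/4$, and with steps satisfying (2.5)–(2.6) for some $\sigma\le\varepsilon$. There are constants $C=C(\delta,\bar t)$ and $\varepsilon_0=\varepsilon_0(L,M,\Delta,\delta,\bar t)>0$ such that, for $\varepsilon\le\varepsilon_0$, the algorithm returns an $\varepsilon$-stationary point within*

$$C\,L^{5/7}M^{1/7}\Delta\,\varepsilon^{-13/7}$$

*iterations.*

*Proof* Consider a quiet block with $K>C_2R$, and let $k\in I'$ with $k\ge a+2$.

We first show that $h_k$ falls below $\sqrt2$ and stays there. For small $\theta$, Lemma 5 gives $\eta_k\le1/2$. Since $G_k\ge1$,

$$g_k^Ty_{k-1}\ge(1-\eta_k)G_k,\qquad |e_k|\|y_{k-1}\|^2=O(\omega).$$

Thus $\beta_k>0$, the direction is not truncated, and $b_k\ge(1-\eta_k)G_k/\zeta_k>0$. As $|g_k^Tu_{k-1}|=O(\sigma R)$, (3.6) gives

$$\|d_k\|^2=(1+O(\omega))(G_k+b_k^2). \tag{3.15}$$

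Put $m_k=\min\{1,h_k^{-2}\}$. From $h_k=p_k/\|d_k\|$, (3.11) and (3.15),

$$h_k^{-2}\ge(1-O(\omega))\bigl(G_k^{-1}+(1-\eta_k)^2m_{k-1}\bigr).$$

Consequently,

$$m_k\ge\min\{1,\ m_{k-1}+G_k^{-1}\}-2\eta_k-O(\omega).$$

By Lemma 5, we can now fix $\theta$ so that the errors $2\eta_k+O(\omega)$ sum to at most $1/2$ over the block. Induction gives

$$m_k\ge\min\Bigl\{1,\ \sum_{j=a+2}^kG_j^{-1}\Bigr\}-\frac12. \tag{3.16}$$

By (3.6), $\|d_k\|=O(G_k+G_{k-1})$. In view of (3.9), there is an integer $J=O(R)$ with

$$\sum_{k\in I'}G_k\le J^2,\qquad \sum_{k\in I'}\|d_k\|\le J^2 .$$

By the Cauchy–Schwarz inequality, any $J$ consecutive indices of $I'$ satisfy $\sum G_k^{-1}\ge1$ and $\sum w_k\ge1$. The first inequality and (3.16) give

$$h_k\le\sqrt2\qquad(k\in I,\ k>a+J). \tag{3.17}$$

The second shows that any $J$ consecutive indices of $I'$ contain the end of an epoch.

Suppose that $a+3J\in I$. Then $\{a+J+1,\dots,a+3J\}$ contains a whole epoch $E$. We show that its average passes the stopping test. By (3.6),

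$$w_kg_k=u_{k-1}-u_k-(1-w_kb_k)u_{k-1}+w_kr_k. \tag{3.18}$$

Since $b_k>0$,

$$0\le1-\frac{b_k}{\sqrt{G_k+b_k^2}}\le\frac{G_k}{G_k+b_k^2}.$$

With (3.11) and (3.15), this gives $|1-w_kb_k|\le w_kh_k+O(\omega)$. Sum (3.18) over $E$, and use (3.17) and $W=\sum_{k\in E}w_k\ge1$:

$$\Bigl\|\frac1W\sum_{k\in E}w_kg_k\Bigr\|\le2+\sqrt2+o(1).$$

By (3.10), the points $x_k$, $k\in E$, lie within distance $O(R^3)$ of their weighted mean $\bar x$. Expand each $g_k$ about $\bar x$. The linear terms cancel in the weighted sum, so

$$\|g(\bar x)\|\le2+\sqrt2+o(1)+O(\mu R^6)<4 .$$

The algorithm would then stop inside $I$, a contradiction. Hence $K<C_2R+3J$.

It follows that there is an integer $K^*=O(R)$, with $K^*\le R^2$, such that every block of $K^*$ iterations without termination decreases $f$ by more than $R^2$. Since $\tilde\Delta/R^2\to\infty$, the number of iterations is at most

$$1+K^*(1+\tilde\Delta/R^2)=O(\tilde\Delta/R)=O\Bigl(\theta^{-1/7}\,\frac{L\Delta}{\tau^2}\Bigl(\frac{M\tau}{L^2}\Bigr)^{1/7}\Bigr).$$

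Substituting $\tau=\varepsilon/4$ completes the proof. □

## 4 Slow trajectories of the methods with exact line search

The preceding proof allows a gradient of norm about $R$ to be followed by one of norm about $1$. The next slope may then be as small as $1/R$, and a very long step may decrease $f$ by only $O(R^2)$. We now show that this can happen once in every $O(R)$ iterations, with the intervening steps also gaining only $O(R^2)$ in total. From here on, constants in $O(\cdot)$ are absolute.

With exact line search, $e_k=0$ and all three denominators in (1.3) equal $G_{k-1}$. Put $q_k=d_k/G_k$. Then $g_k^Tq_k=-1$ and $\|q_k\|=1/h_k$, and (2.1) becomes

$$q_k=-\frac{g_k}{G_k}+\chi_k\nu_kq_{k-1},\qquad \chi_k=1-\frac{g_k^Tg_{k-1}}{G_k},\qquad \nu_k=\min\Bigl\{1,\frac1{\tau\|q_{k-1}\|}\Bigr\}, \tag{4.1}$$

where $1/0=\infty$. The two summands of $q_k$ are orthogonal. In all our examples $\chi_k>0$, so the six methods coincide.

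**Lemma 6** *Let $R\ge4$ be an integer, $0<\kappa\le1/10$ and $0\le\tau\le\kappa$. Put $J=R+3$ and $a=\sqrt{\kappa^{-2}-2}$. There are a quadratic $Q$ on $\mathbb R^{R+6}$ with $Q(0)=0$ and a unit vector $u$ with the following properties. The iteration (4.1) on $Q$, started from $x_0=0$ and $q_0=-g_0+au$, is defined up to $x_J$ and $q_J$, and:*

(i) *$\|\nabla^2Q\|=O(1)$, $\|g_0\|=1$, $\|\nabla Q\|\ge1/2$ everywhere, and $Q$ is constant on lines parallel to $u$.*

(ii) *All $\chi_k\ge1$, every $q_k$ makes an angle of at most $\pi/12$ with $u$, $\|x_k\|=O(R^2/\kappa)$, and $|Q(x_J)|=O(R^2)$.*

(iii) *$Q(x_J+tu_J)=Q(x_J)-h_Jt$ for all $t$, and $h_J\le\kappa$. If $\kappa=\max\{\tau,1/R\}$, then $h_J\le80/R$.*

(iv) *$\Pi=\operatorname{span}\{u,u_J\}$ is a plane. The projections of $g_0$ and $g_J$ on $\Pi$ have norm at most $1$, and the product of the norms of their projections on $\Pi^\perp$ exceeds $2$.*

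*Proof* Let $u,v_0,\dots,v_{J+1}$ be an orthonormal basis. Define

$$\Gamma_0=1,\quad \Gamma_1=\dots=\Gamma_R=R,\quad \Gamma_{J-2}=\max\{1,\kappa R\},\quad \Gamma_{J-1}=R^2,\quad \Gamma_J=16,$$

$$\hat g_k=-\sqrt{\Gamma_k}\,v_k,\qquad \hat y_k=\hat g_{k+1}-\hat g_k,\qquad \hat q_k=\sum_{i=0}^k\frac{v_i}{\sqrt{\Gamma_i}} .$$

Then $\hat y_i^T\hat q_k$ equals $1$ if $i=k$ and $0$ otherwise. Put $S_k=R$ for $k\le R$ and $S_{J-2}=S_{J-1}=R^2$. Let

$$A_0=\sum_{k=0}^{J-1}\frac{\hat y_k\hat y_k^T}{S_k},\qquad A=A_0-\lambda(v_J-v_{J+1})(v_J-v_{J+1})^T,\qquad Q(x)=\hat g_0^Tx+\tfrac12x^TAx,$$

where $\lambda$ is chosen below. We have $\|\hat y_k\|^2\le2S_k$, and distinct $\hat y_k$ with indices of equal parity are orthogonal. Hence $\|A_0\|\le4$. For every $\lambda$,

$$Au=0,\qquad A\hat q_k=\hat y_k/S_k\quad(k<J),\qquad A(\hat q_J+v_{J+1}/4)=0 .$$

The vector $\hat q_J+v_{J+1}/4$ has norm less than $2$, and its inner product with $\nabla Q$ is $-1$ everywhere. Thus $\|\nabla Q\|\ge1/2$.

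Since $\|\hat q_R+au\|^2=2+a^2=\kappa^{-2}$, the safeguard is inactive up to index $J-2$. By induction,

$$q_k=\hat q_k+au,\qquad x_{k+1}=x_k+S_kq_k,\qquad g_{k+1}=\hat g_{k+1}\qquad(0\le k\le J-2).$$

Now $\|q_{J-2}\|^2=\kappa^{-2}+1/\Gamma_{J-2}$. Therefore $\eta:=1-\nu_{J-1}$ satisfies

$$0\le\eta\le1-(1+\kappa^2/\Gamma_{J-2})^{-1/2}\le\frac{\kappa}{2R}.$$

If $\kappa=\tau\ge1/R$, the middle inequality is an equality and $\eta\ge\kappa/(4R)$. In all cases,

$$q_{J-1}=\hat q_{J-1}-\eta\hat q_{J-2}+(1-\eta)au,\qquad q_{J-1}^TAq_{J-1}=\frac{1+\eta^2}{R^2}.$$

The exact step is $R^2q_{J-1}/(1+\eta^2)$, and it gives

$$g_J=\frac{\hat g_J-\eta(1-\eta)\hat g_{J-1}+\eta\hat g_{J-2}}{1+\eta^2},\qquad \chi_J=1+\frac{\eta(1-\eta)R^2}{(1+\eta^2)G_J}.$$

It follows that $15\le G_J\le17$ and $\max\{1,\eta R^2/20\}\le\chi_J\le1+R$.

By (4.1), $\|q_k\|\ge\chi_k\min\{\|q_{k-1}\|,1/\tau\}$. Applying this at $k=J-1$ and $k=J$ gives $h_J\le\kappa/\chi_J$. This proves both bounds on $h_J$ in (iii).

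None of these vectors depends on $\lambda$. Moreover,

$$0\le q_J^TA_0q_J\le\frac8{G_J}+\frac{2\chi_J^2(1+\eta^2)}{R^2}=O(1),\qquad (v_J-v_{J+1})^Tq_J=\frac4{(1+\eta^2)G_J}\ge\frac15 .$$

So some $\lambda=O(1)$ makes $q_J^TAq_J=0$. This choice completes (i) and (iii).

Next, $a>9.8$, and $\nu_{J-1}\nu_J\ge0.97$ because $\eta\le1/80$ and $\|q_{J-1}\|^2\le\kappa^{-2}+2$. For $k<J$, the component of $q_k$ along $u$ is at least $0.97a$, and the orthogonal component has norm at most $2$. For $q_J$ the corresponding bounds are $0.97a\chi_J$ and $2.3\chi_J$. This gives the angle bound. The rest of (ii) follows from $\sum S_k=O(R^2)$ and $\|q_k\|=O(1/\kappa)$ for $k<J$.

Finally, the component of $q_J$ in $\operatorname{span}\{v_0,\dots,v_R\}$ is $\chi_J\nu_J\nu_{J-1}\hat q_R$, which has norm greater than $1$. Hence $\Pi$ is a plane. Since $g_J^Tu=0$ and $g_J^Tq_J=-1$, the projection of $g_J$ on $\Pi$ has norm at most $1$, and its projection on $\Pi^\perp$ has norm at least $\sqrt{14}$. The unit vector $(v_0-R^{-1/2}\sum_{i=1}^Rv_i)/\sqrt2$ lies in $\Pi^\perp$ and has inner product $-1/\sqrt2$ with $g_0$. The product in (iv) is therefore at least $\sqrt7$. □

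We now join copies of this quadratic by long, nearly flat steps.

**Lemma 7** *There is an absolute constant $c_1>0$ with the following property. In the setting of Lemma 6, let $0<\mu\le1$ and $R^2/\kappa\le c_1\mu^{-1/2}$. For every integer $m\ge1$ there are a $C^2$ function $F$ on $\mathbb R^{R+7}$ and a starting point such that:*

(i) *$\|\nabla^2F\|=O(1)$, and $\nabla^2F$ is Lipschitz continuous with constant $O(\mu)$.*

(ii) *The initial value of $F$ exceeds $\inf F$ by $O\bigl(\mu^{-2}+m(R^2+h_J^{3/2}\mu^{-1/2})\bigr)$.*

(iii) *Started along the negative gradient and run with exact line search, the methods stay for at least $mR$ iterations in a hyperplane on which $\|\nabla F\|\ge1/4$.*

*Proof* Put $\rho=1/\mu$. We work first in $\mathbb R^{R+6}$. The symbols $x_k,g_k,q_k,u_k$ refer to Lemma 6.

*The cells.* Let $\bar u$ be the unit bisector of $u$ and $u_J$. We choose orthogonal maps $U_1=I,U_2,\dots,U_m$ that preserve $\Pi$. On $\Pi$, the map $U_i$ is the identity for odd $i$ and the reflection exchanging $u$ and $u_J$ for even $i$. Thus $U_{i+1}u=U_iu_J$ and $U_i\bar u=\bar u$. The number

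$$\chi^*=a/\min\{\|q_J\|,1/\tau\}$$

lies in $(0,1)$. By Lemma 6(iv), the maps on $\Pi^\perp$ can be chosen successively so that

$$(U_{i+1}g_0)^T(U_ig_J)=1-\chi^*. \tag{4.2}$$

For $1\le i\le m$, cell $i$ has an origin $X_i$, the model $Q_i(x)=Q(U_i^T(x-X_i))$, the vertices $X_i+U_ix_k$ for $0\le k\le J$, and the exit direction $U_iu_J$. Suppose a step leaves the last vertex with scaled direction $U_iq_J$ and ends at $X_{i+1}$. By (4.1) and (4.2), the next scaled direction is $U_{i+1}(-g_0+au)$, as Lemma 6 requires.

To start the process, choose $\vartheta\in(0,\pi/12)$ with $\sec\vartheta+\cot\vartheta=a$. Add cells $-1$ and $0$. Each has its origin as its only vertex, and a linear model vanishing there. Their gradients are

$$g'=-(\cos\vartheta\,u+\sin\vartheta\,v_0),\qquad g''=-\cot\vartheta\,(\sin\vartheta\,u-\cos\vartheta\,v_0),$$

and their exit directions are $-g'$ and $u$. We have $\|g'\|=1$, $g'\perp g''$ and $1\le\|g''\|\le1/\kappa\le\rho$. For the successive gradients $g',g'',g_0$, formula (4.1) produces the scaled directions

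$$-g',\qquad \sec\vartheta\,u,\qquad -g_0+(1+\cot\vartheta\cos\vartheta)\sec\vartheta\,u=-g_0+au .$$

The starting point is $X_{-1}=0$. Place $X_{i+1}$ at distance $10\rho$ from the last vertex of cell $i$, in its exit direction, and call the segment between them a *connector*. Along the resulting polygonal path, $\bar u^Tx$ increases at a rate of at least $\cos(\pi/8)>0.9$. In particular, distinct origins are at least $9\rho$ apart. For small $c_1$, all vertices of a cell lie within distance $\rho$ of its origin.

*Joining the models.* Let $Z$ be a smooth radial function with a fixed profile, equal to $1$ on $\|x\|\le1$ and to $0$ on $\|x\|\ge2$. Its first three derivatives are bounded in operator norm, independently of the dimension. Put

$$B(x)=\sum_iZ\Bigl(\frac{x-X_i}{2\rho}\Bigr)Q_i(x).$$

The summands have disjoint supports, on which $|Q_i|=O(\rho^2)$ and $\|\nabla Q_i\|=O(\rho)$. Hence

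$$|B|=O(\rho^2),\qquad \|\nabla^2B\|=O(1),\qquad \|\nabla^3B\|=O(\mu). \tag{4.3}$$

Parametrize a connector by arc length $t\in[0,10\rho]$. Near its start, $B$ is affine in $t$ with slope $-h$, where $h\in\{1,\cos\vartheta,h_J\}$. Near its end, $B$ vanishes on it. Put

$$\psi(t)=h\,\frac{\bigl(1-(t/(10\rho))^2\bigr)^2}{1+\mu t^2/h}.$$

Then $\psi>0$ on $[0,10\rho)$, $\psi(0)=h$, and $\psi'(0)=\psi(10\rho)=\psi'(10\rho)=0$. Since $\sqrt{h/\mu}\le\rho$,

$$|\psi'|=O(1),\qquad |\psi''|=O(\mu),\qquad \int_0^{10\rho}\psi(t)\,dt\le\frac\pi2\,h^{3/2}\mu^{-1/2}. \tag{4.4}$$

Define $F_0(x)=B(x)+\Phi(\bar u^Tx)$, where the continuous function $\Phi$ is chosen as follows. It is constant on the range of $\bar u^Tx$ over the edges of each cell, and also before the first cell and after the last. On the range of each connector, it is chosen so that $dF_0/dt=-\psi(t)$ along that connector.

The endpoint values of $\psi$ and $\psi'$ show that $\Phi'$ and $\Phi''$ vanish at all junctions. By (4.3) and (4.4), $\Phi$ is $C^2$, and $\Phi''$ is $O(1)$ and has Lipschitz constant $O(\mu)$.

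On the vertices and edges of cell $i$ we have $\nabla F_0=\nabla Q_i$. On a connector, the first stationary point of $F_0$ is its end. So the methods applied to $F_0$ follow the polygonal path, which has more than $mR$ edges. The total decrease along it is

$$O\bigl(\mu^{-1/2}+m(R^2+h_J^{3/2}\mu^{-1/2})\bigr).$$

Every value of $\Phi$ is taken on the path. By (4.3), $\inf F_0$ is therefore at least the final value on the path minus $O(\rho^2)$.

*Removing stationary points.* Since $\Phi'$ and $\Phi''$ vanish at $\bar u^TX_i$, there is an absolute $c_2\in(0,1)$ such that $|\Phi'(\bar u^Tx)|\le1/4$ whenever $\|x-X_i\|\le2c_2\sqrt\rho$. On these balls $B=Q_i$, so $\|\nabla F_0\|\ge1/4$. Choose $c_1$ so small that the vertices of cell $i$ lie within $c_2\sqrt\rho$ of $X_i$. With one more variable $\xi$, put

$$F(x,\xi)=F_0(x)+\sqrt\rho\,\sin\Bigl(\frac{\xi}{\sqrt\rho}\Bigr)\Bigl[1-\sum_iZ\Bigl(\frac{x-X_i}{c_2\sqrt\rho}\Bigr)\Bigr].$$

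The $j$th derivative of the added term is $O(\rho^{(1-j)/2})$ for $0\le j\le3$, so (i) and (ii) hold. On the hyperplane $\xi=0$ we have $F=F_0$, and $\partial F/\partial\xi=0$ at all vertices. The iterates are therefore unchanged. At points of this hyperplane outside the balls above, $\partial F/\partial\xi=1$. This proves (iii). □

For large $\tau$, a two-dimensional valley suffices.

**Lemma 8** *There is an absolute constant $T_0$ such that the following holds for $\tau\ge T_0$. On $V(s,\xi)=-s+\xi^2/2$, started at $(0,1)$ and run with exact line search, the methods satisfy $0\le s_k\le6k$ for all $k$.*

*Proof* We show by induction that the $\xi_k$ alternate in sign and that $|\xi_k|=\tan\phi_k$ with $\phi_k\in[\pi/6,\pi/3]$. Initially $\phi_0=\phi_1=\pi/4$.

While the claim holds, $h_{k-1}\le\|g_{k-1}\|\le2\le\tau$, so $d_k=-g_k+(g_k^Ty_{k-1}/\tau)u_{k-1}$. Thus $d_k$ is turned from $-g_k$ toward the $s$-axis by an angle $\vartheta_k$, where $\vartheta_0=0$ and

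$$0<\tan\vartheta_k=\frac{\sin\phi_k\,(\tan\phi_k+\tan\phi_{k-1})}{\tau}\le\frac3\tau\qquad(k\ge1).$$

For large $T_0$ we have $\vartheta_k<\phi_k$. The exact step then changes the sign of $\xi$ and gives $\phi_{k+1}=\pi/2-\phi_k+\vartheta_k$.

Assume the claim up to $k+1$. Then $\phi_{k+2}\ge\pi/6$ and

$$\phi_{k+2}=\phi_k-\vartheta_k+\vartheta_{k+1}.$$

This is at most $\pi/3$ if $\phi_k\le\pi/3-3/\tau$. Otherwise $k\ge2$, $\phi_k=\pi/3+O(1/\tau)$ and $\phi_{k\pm1}=\pi/6+O(1/\tau)$. Hence

$$\tau\vartheta_k=2+O(1/\tau),\qquad \tau\vartheta_{k+1}=2/\sqrt3+O(1/\tau),$$

and $\phi_{k+2}<\phi_k$ for large $T_0$. This completes the induction. Finally, $s_{k+1}-s_k=|\xi_{k+1}-\xi_k|\tan\phi_{k+1}\in(0,6]$. □

## 5 Sharpness of the complexity bound

**Theorem 2** *There are absolute constants $c,C,T>0$ with the following property. Let $L,M>0$, $\Delta\ge CL^3/M^2$, $0<\varepsilon\le cL^2/M$ and $\tau\ge0$. There are a dimension $n$, a function $f$ and a point $x_0$ satisfying Assumption A for which each of the six methods, with exact line search, satisfies*

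$$\|g(x)\|>\varepsilon\quad\text{for all }x\in\operatorname{conv}\{x_0,\dots,x_N\},\qquad N=\bigl\lfloor c\,L^{5/7}M^{1/7}\Delta\,\varepsilon^{-13/7}\bigr\rfloor .$$

*If $\tau\le(M/L^2)^{1/3}\varepsilon^{4/3}$ or $\tau\ge T\varepsilon$, the same is true with $N=\lfloor cL\Delta\varepsilon^{-2}\rfloor$.*

*Proof* Put $T=2T_0$. We use a scale $\gamma$ that is an absolute multiple of $\varepsilon$, and set

$$\mu=M\gamma/L^2,\qquad \tilde\tau=\tau/\gamma,\qquad \tilde\Delta=L\Delta/\gamma^2 .$$

The hypotheses make $\mu$ as small as we wish and give $\tilde\Delta\ge C\mu^{-2}$.

Let $C_0\ge1$ be a large absolute constant. Suppose that $F$ has Hessian bounded by $C_0$, Hessian Lipschitz constant at most $C_0\mu$, and initial gap at most $\tilde\Delta/C_0$. Then

$$f(x)=\frac{C_0\gamma^2}{L}\,F\Bigl(\frac{Lx}{C_0\gamma}\Bigr)$$

satisfies Assumption A, and its gradients are $\gamma$ times those of $F$. The run on $f$ with parameter $\tau$ is a rescaling of the run on $F$ with parameter $\tilde\tau$. It remains to choose $F$.

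If $\tau\ge T\varepsilon$, take $\gamma=2\varepsilon$, so that $\tilde\tau\ge T_0$. Modify the function $V$ of Lemma 8 for $s\ge6N$, letting its $s$-derivative rise smoothly from $-1$ to $0$ over an interval of length $\mu^{-1/2}$. The resulting $F$ has the required derivative bounds and initial gap $O(N+\mu^{-1/2})$. Its gradient has norm at least $1$ on the half-plane $s\le6N$, which contains the iterates up to index $N$. We may take $N$ to be a small absolute multiple of $\tilde\Delta$. This gives the bound of order $L\Delta\varepsilon^{-2}$, which implies the other bound because $M\varepsilon/L^2\le1$.

If $\tau<T\varepsilon$, take $\gamma=\max\{5,10T\}\varepsilon$. Then $\tilde\tau\le1/10$ and $\gamma/4>\varepsilon$. Apply Lemma 7 with parameter $\tilde\tau$ and

$$R=\lceil\mu^{-1/7}\rceil,\qquad \kappa=\max\{\tilde\tau,1/R\}.$$

For small $\mu$ we have $\kappa\le1/10$ and $R^2/\kappa\le R^3\le c_1\mu^{-1/2}$. Since $h_J\le80/R$, the initial gap is $O(\mu^{-2}+mR^2)$. If $C$ is large, we may take $m$ to be the integer part of a small absolute multiple of $\tilde\Delta/R^2$. Then $mR$ is at least an absolute multiple of $\tilde\Delta\mu^{1/7}$, which is the claimed order. The hyperplane in Lemma 7 contains the convex hull of these iterates.

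If in addition $\tau\le(M/L^2)^{1/3}\varepsilon^{4/3}$, then $\tilde\tau\le\mu^{1/3}$. Apply Lemma 7 instead with $R=4$ and $\kappa=\mu^{1/3}$, which is admissible for small $\mu$. Now $h_J^{3/2}\mu^{-1/2}\le1$, so the initial gap is $O(\mu^{-2}+m)$. We may take $m$ of order $\tilde\Delta$, which proves the last claim. □

By Lemma 2(i), Theorem 1 applies to the exact line search. Hence, for $\Delta\ge CL^3/M^2$ and small $\varepsilon$, the worst-case number of iterations of Algorithm 2.1 with exact line search, minimized over $\tau$, is

$$\Theta\bigl(L^{5/7}M^{1/7}\Delta\,\varepsilon^{-13/7}\bigr),$$

and $\tau=\varepsilon/4$ attains this order. For smaller $\Delta$, Theorem 2 can be applied with $(\Delta M^2/C)^{1/3}$ in place of $L$. The exponent $13/7$ is therefore sharp for all positive $L$, $M$ and $\Delta$.

## References

1. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. In: Proceedings of the 34th International Conference on Machine Learning (2017)
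2. Chan-Renous-Legoubin, R., Royer, C.W.: A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. EURO J. Comput. Optim. **10**, 100044 (2022)
3. Curry, H.B.: The method of steepest descent for non-linear minimization problems. Q. Appl. Math. **2**, 258–261 (1944)
4. Cutkosky, A., Mehta, H., Orabona, F.: Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In: Proceedings of the 40th International Conference on Machine Learning (2023)
5. Dai, Y., Kou, C.: A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. SIAM J. Optim. **23**, 296–320 (2013)
6. Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)
7. Gilbert, J., Nocedal, J.: Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim. **2**, 21–42 (1992)
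8. Hager, W., Zhang, H.: A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM J. Optim. **16**, 170–192 (2005)
9. He, C., Jiang, X.: Gradient descent achieves $\mathcal O(\varepsilon^{-7/4})$ convergence. arXiv:2611.31917 (2026)
10. Hestenes, M., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Natl. Bur. Stand. **49**, 409–436 (1952)
11. Karimi, S., Vavasis, S.: Nonlinear conjugate gradient for smooth convex functions. Math. Program. Comput. **16** (2024). arXiv:2111.11613
12. Li, H., Lin, Z.: Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. J. Mach. Learn. Res. **24**(157), 1–37 (2023)
13. Li, M.: A family of three-term nonlinear conjugate gradient methods close to the memoryless BFGS method. Optim. Lett. **12**, 1911–1927 (2018)
14. Liu, Y., Storey, C.: Efficient generalized conjugate gradient algorithms, part 1: theory. J. Optim. Theory Appl. **69**, 129–137 (1991)
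15. Polak, E., Ribière, G.: Note sur la convergence de méthodes de directions conjuguées. Rev. Française Inform. Rech. Opér. **3**(16), 35–43 (1969)
16. Polyak, B.: The conjugate gradient method in extremal problems. USSR Comput. Math. Math. Phys. **9**, 94–112 (1969)
17. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In: Lecture Notes in Mathematics, vol. 1066. Springer, Berlin (1984)
18. Royer, C.W., O'Neill, M., Wright, S.J.: A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. Math. Program. **180**, 451–488 (2020)
19. Shanno, D.: Conjugate gradient methods with inexact searches. Math. Oper. Res. **3**, 244–256 (1978)
20. Ushiyama, K., Sato, S.: A restart-free accelerated algorithm for nonconvex minimization: continuous- and discrete-time analysis. arXiv:2606.30050 (2026)
21. Wolfe, P.: A method of conjugate subgradients for minimizing nondifferentiable functions. Math. Program. Stud. **3**, 145–173 (1975)
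22. Zhou, D.: Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438 (2026)
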